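# Residual Balancing with a Shared Unknown Link: Treated Outcomes Can Replace Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-index model of Meza Lopez (2025) uses one unknown link for both treatment arms, yet the counterfactual mean is estimated there without the treated outcomes. We ask what those outcomes add, and show that they can take the place of covariate overlap. For sparse indices and log-concave covariates, we determine the optimal rate for every design in which the two arms share a range of expected outcomes. One balancing estimator attains this rate, even when $p\gg n$ and assignment is deterministic. If the link has $s$ derivatives and the two index vectors differ by $\Delta$, the minimax rate is $n^{-1/2}+\Delta^{s+1}$. If treatment and selection move the index in the same direction, the rate is $n^{-1/2}$ without any smallness of $\Delta$. On such designs, estimators that ignore the treated outcomes can fail to be consistent.

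## 1 Introduction

To estimate the average treatment effect on the treated (ATT), one must predict how treated units would have fared without treatment. The usual justification is overlap: each treated unit has comparable controls. Overlap is restrictive in high dimensions (D'Amour et al., 2021), and it fails outright when treatment follows an eligibility rule.

Approximate residual balancing (Athey, Imbens and Wager, 2018) can extrapolate through a linear outcome model. Meza Lopez (2025) carries the method over to conditional means
$$\psi(x^\top\beta_c)\quad\text{and}\quad\psi(x^\top\beta_t),$$
and in his Section 4 lets the link $\psi$ be unknown. An unknown link seems to bring back the need for overlap. Controls reveal $\psi$ only at their own index values, while the ATT requires it at the values that $x^\top\beta_c$ takes among the treated.

However, the same $\psi$ appears in both arms, a feature which that paper's estimator does not use. This raises a question: *how much do the outcomes of the treated reveal about their own untreated mean?*

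We answer it in terms of three one-dimensional densities. Let $f_c$ and $f_t$ be the densities of each arm's own index, and let $f_*$ be the density of the control index among the treated. The $p$-dimensional problem is exactly as hard as extrapolating a smooth function from $f_c+f_t$ to $f_*$. The only overlap we assume is that the arms share some range of *expected observed outcomes*.

We make three contributions.

1. **The optimal rate for each design.** We place balancing weights on the residuals of both arms. The estimator knows neither the covariate laws nor the indices, and it matches a lower bound for procedures that know both. The value of the balancing program yields an honest confidence interval of optimal order.

2. **Two regimes that need no covariate overlap.** The minimax rate is $n^{-1/2}+\Delta^{s+1}$, where $\Delta=\|\beta_t-\beta_c\|_2$, and the interval adapts to $\Delta$. The rate is $n^{-1/2}$ whenever $f_*$ lies stochastically between $f_c$ and $f_t$.

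3. **Normal inference when $p\gg n$.** We prove a central limit theorem for small $\Delta$ and for ordered indices, with $p$ any power of $n$. The unknown-link theorem of Meza Lopez (2025) requires $p=o(n)$ and sparsity $o(n^{1/4})$. At $s=3$ we allow any sparsity exponent below $2/5$. In exchange, we assume a monotone link, log-concave covariates and a sparse $\beta_t$.

### 1.1 Related work

**Common links.** Aligning curves of a common unknown shape goes back at least to Härdle and Marron (1990). Horowitz and Härdle (1996) use such an alignment to estimate coefficients of discrete regressors in a single-index model. The closest identification idea is due to Vytlacil and Yildiz (2007), who impute counterfactuals by matching treated and untreated units with equal index values. We borrow the alignment principle from this fixed-dimensional literature. Our contribution is the rate theory, including the case where the effect is only partially identified, and its attainment in high dimensions.

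**Balancing weights.** The duality between optimal weights and a modulus of continuity is due to Donoho (1994). Armstrong and Kolesár (2021) and Hirshberg and Wager (2021) apply it to treatment effects. Their theory concerns convex classes, and the single-index class is not convex. Hirshberg and Wager (2018) handle a known link by linearizing at a pilot fit, as we do for an unknown one. Eftekhari, Banerjee and Ritov (2021) treat index coefficients under an unknown link and elliptical covariates.

**Limited overlap.** Khan and Tamer (2010) show that poor overlap can rule out root-$n$ estimation. Hansen (2008) proposes conditioning on a prognostic score, which here amounts to comparing $f_*$ with $f_c$ alone. Recent work extrapolates across weighted estimands (Orihara, Komukai and Li, 2026) or restricts the conditional effect (*Extrapolation beyond overlap*, arXiv:2612.45279). Our ordering condition is an index-scale version of the monotone response and selection assumptions that Manski and Pepper (2000) use to obtain bounds.

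Section 2 gives the model and the procedure, Section 3 the results, and Section 4 the extension to the overall average effect. Section 5 concludes. All proofs are in Appendix A.

## 2 Setup and Notation

We condition on the assignments $W_i$ and observe $(X_i,Y_i)$ for $2n$ i.i.d. controls and, independently, $2n$ i.i.d. treated units. The arms are indexed by $w\in\{c,t\}$. The first coordinate of $X\in\mathbb R^p$ equals one, and $e_1$ is the first basis vector. We write $\|\cdot\|_q$ for the $\ell_q$ norm of a vector and for the $L_q$ norm of a random variable.

Fix an integer $s\ge2$, a constant $M\ge2$, and $0<\kappa<(s-1)/(2s-1)$. The constants $c,C>0$ depend only on these. All $O_p$ and $o_p$ statements are uniform over the model. Let
$$\mathcal G=\{g\in C^s(\mathbb R):\ |g(0)|\le1,\ \ \|g^{(j)}\|_\infty\le1\ \text{ for }1\le j\le s\}.$$

**Assumption 1 (Shared link).** Assignment is unconfounded, and
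$$\mathbb E[Y(0)\mid X]=\psi(X^\top\beta_c),\qquad \mathbb E[Y(1)\mid X]=\psi(X^\top\beta_t)$$
for an unknown nondecreasing $\psi\in M\mathcal G$. Moreover $\|\beta_w\|_2\le M$, $\|\beta_w\|_0\le k:=n^\kappa$ and $p\le n^M$. Given $(X,W)$, the error $\varepsilon=Y-\mathbb E[Y\mid X,W]$ has sub-Gaussian norm at most $M$.

**Assumption 2 (Design).** Within each arm, $(X_2,\dots,X_p)$ has a log-concave density, $\mathbb E XX^\top\succeq I/M$, and $X^\top b$ has sub-Gaussian norm at most $M\|b\|_2$ for all $b$.

The two covariate laws may have disjoint supports. Let $T_c=X^\top\beta_c$ for a control unit, and let $T_t=X^\top\beta_t$ and $T_*=X^\top\beta_c$ for a treated unit. Their densities are $f_c,f_t,f_*$. The targets are
$$\mu_c=\mathbb E\psi(T_*),\qquad \tau=\mathbb E\psi(T_t)-\mu_c .$$

**Assumption 3 (Outcome overlap).** On $[-1,1]$, each of $f_c$, $f_t$ and $\psi'$ is at least $1/M$.

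The choice of $[-1,1]$ is a normalization, since $\psi$ absorbs any common increasing affine change of the two indices.

**Example 1.** Let $X_2,\dots,X_p$ be independent and uniform on $[-4,4]$, and let $W=1\{X_2>0\}$. Take $X^\top\beta_c=X_2+X_3$ and $X^\top\beta_t=X_2+X_3+\delta$, with $|\delta|\le2$. The conditions on the design and on $f_c,f_t$ hold for large $M$. No treated unit has a comparable control. For a quarter of the treated, $X^\top\beta_c$ exceeds every value possible among controls.

The rate will be the modulus
$$\omega_n=\sup\{\mathbb E g(T_*):\ g\in\mathcal G,\ \|g\|_f\le n^{-1/2}\},\qquad \|g\|_f^2=\int g^2(f_c+f_t). \tag{1}$$
Constant functions show that $\omega_n\ge(2n)^{-1/2}$. The procedure is as follows.

**Step 0: Sample splitting.** Form folds $A$ and $B$, each with $n$ units from each arm.

**Step 1: Fit both arms with one link.** On fold $A$, compute $(\hat\psi,\hat\beta_c,\hat\beta_t)$ by least squares over a finite net of the parameter set in Assumption 1. The net is specified in Appendix A.2.

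**Step 2: Balance over both arms.** From now on, sums run over fold $B$. Let $Z_i=X_i^\top\hat\beta_w$ for a unit in arm $w$, and let $Z_i^*=X_i^\top\hat\beta_c$ for a treated unit. For $\gamma\in\mathbb R^{2n}$ define
$$
\begin{aligned}
B_0(\gamma)&=\sup_{g\in\mathcal G}\Big|\frac1n\sum_{W_i=1}g(Z_i^*)-\sum_i\gamma_ig(Z_i)\Big|,\\
B_c(\gamma)&=\Big\|\frac1n\sum_{W_i=1}\hat\psi'(Z_i^*)X_i-\sum_{W_i=0}\gamma_i\hat\psi'(Z_i)X_i\Big\|_\infty,\\
B_t(\gamma)&=\min_{a,b\in\mathbb R}\Big\|\sum_{W_i=1}\gamma_i\hat\psi'(Z_i)X_i-ae_1-b\hat\beta_t\Big\|_\infty .
\end{aligned}
$$
Put $B=B_0+(B_c+B_t)/\log n$ and solve the convex program
$$\hat\omega=\min_\gamma\ \{\|\gamma\|_2+B(\gamma)\}. \tag{2}$$

**Step 3: Estimate.** With the minimizing weights, set
$$\hat\mu_c=\frac1n\sum_{W_i=1}\hat\psi(Z_i^*)+\sum_i\gamma_i\{Y_i-\hat\psi(Z_i)\},\qquad \hat\tau=\bar Y_t-\hat\mu_c. \tag{3}$$

The term $B_c$ is the first-order imbalance of Meza Lopez (2025). The term $B_0$ corrects the link using residuals from both arms. The term $B_t$ keeps the error in $\hat\beta_t$ out of that correction. Its minimum over $(a,b)$ removes the two directions that only change the normalization.

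## 3 Theoretical guarantees

Assumptions 1–3 are in force throughout, except in Remark 1.

### 3.1 Bias-Variance Decomposition

Let $\bar\mu_c=n^{-1}\sum_{W_i=1}\psi(X_i^\top\beta_c)$, which differs from $\mu_c$ by $O_p(n^{-1/2})$.

**Proposition 1.** *With probability tending to one, the estimator (3) satisfies, for all weights $\gamma$,*
$$|\hat\mu_c-\bar\mu_c-\gamma^\top\varepsilon|\le C\,B(\gamma)+o_p(1)\,\|\gamma\|_2+o_p(\omega_n).$$
*The $o_p$ terms do not depend on $\gamma$.*

The last term needs care, because $\hat\psi$ and $\hat\psi'$ may be inconsistent on part of the support of $f_*$.

### 3.2 The optimal rate

**Theorem 1.** *With the weights from (2),*
$$|\hat\mu_c-\mu_c|+|\hat\tau-\tau|=O_p(\omega_n),\qquad \hat\omega=O_p(\omega_n),\qquad \omega_n=O_p(\hat\omega).$$
*Hence for each $\alpha>0$ there is $K=K(\alpha,s,M,\kappa)$ such that, for all large $n$ and throughout the model, $\hat\mu_c\pm K\hat\omega$ and $\hat\tau\pm K\hat\omega$ cover their targets with probability at least $1-\alpha$.*

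This rate cannot be improved on any design.

**Theorem 2.** *Fix any covariate laws and indices allowed by the assumptions, treat them as known, and let the errors be $N(0,1)$.*

*(a) For every estimator of $\mu_c$ there is an admissible link under which its error is at least $\omega_n/20$ with probability at least $0.4$.*

*(b) Suppose an interval covers $\mu_c$ with probability at least $1-\alpha$ under all admissible links. Under the identity link, its length is at least $\omega_n/10$ with probability at least $0.85-2\alpha$.*

*(c) If the procedure ignores the treated outcomes, or if the arms may have different links, then (a) and (b) hold with $f_c$ in place of $f_c+f_t$ in (1).*

In Example 1 the modulus in part (c) is bounded away from zero, as a bump supported in $(4,8)$ shows.

### 3.3 When is the rate parametric?

Let $\Delta=\|\beta_t-\beta_c\|_2$, and let $\preceq$ denote the usual stochastic order.

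**Theorem 3.**

*(a) Always $\omega_n\le C(n^{-1/2}+\Delta^{s+1})$. For large $M$ and every $\delta\in[0,1]$, some admissible design and indices have $\Delta=\delta$ and $\omega_n\ge c(n^{-1/2}+\delta^{s+1})$. The minimax rate for $\mu_c$ over $\{\Delta\le\delta\}$ is therefore*
$$n^{-1/2}+\delta^{s+1}.$$

*(b) If $T_c\preceq T_*\preceq T_t$ or $T_t\preceq T_*\preceq T_c$, then $f_*\le C(f_c+f_t)$ almost everywhere, and $\omega_n\le Cn^{-1/2}$.*

*(c) Let $\chi=\int f_*^2/(f_c+f_t)\in(0,\infty]$. Then $n\omega_n^2\le\chi$. If the three densities do not vary with $n$, then $n\omega_n^2\to\chi$, so root-$n$ estimation is possible if and only if $\chi<\infty$.*

With three derivatives, part (a) gives the parametric rate for $\Delta$ up to $n^{-1/8}$. The interval of Theorem 1 does not assume that $\Delta$ is small. It is valid throughout the model and shortens when $\Delta$ is small. The exponent $s+1$ arises because a fraction of order $\Delta$ of the treated require extrapolation, over a distance of order $\Delta$.

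Part (b) describes a program, such as a merit award, that selects units with better prospects and improves those prospects. It covers Example 1 for every $\delta\in[0,2]$. There the treated outcomes turn an unidentified mean into one estimable at rate $n^{-1/2}$.

**Remark 1.** Outcome overlap cannot be dropped. Let $X_2$ be uniform on $[0,1]$ among controls and on $[2,3]$ among the treated, with indices $X_2$ and $X_2+\delta$. Let $\psi(z)=z-\delta b(z)$, where $b$ rises smoothly from $0$ on $(-\infty,1]$ to $1$ on $[3/2,\infty)$. For all small $|\delta|$ the observed regression equals $X_2$ in both arms, while $\tau=\delta$. Even the sign of the effect is unidentified.

### 3.4 Asymptotic Normality

**Theorem 4.** *Suppose that an ordering in Theorem 3(b) holds, or that $\Delta^{s+1}\log^sn=o(n^{-1/2})$. Suppose also that $\sigma_i^2=\operatorname{Var}(\varepsilon_i\mid X_i,W_i)\ge1/M$. Let $\gamma$ minimize $B(\gamma)$ subject to $\|\gamma\|_\infty\le K/n$, where $K$ is a sufficiently large constant. Then $s_n^2=\sum_i\gamma_i^2\sigma_i^2$ is of order $1/n$, and*
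$$(\hat\mu_c-\bar\mu_c)/s_n\overset{d}{\longrightarrow}N(0,1),\qquad s_n^{-2}\sum_i\gamma_i^2\{Y_i-\hat\psi(Z_i)\}^2\overset{p}{\longrightarrow}1 .$$

## 4 Extension

### 4.1 The overall average effect

The assumptions are symmetric in the arms. Exchanging them gives the same theory for the effect on the controls, with $T_*$ replaced by $T_{**}$, the value of $X^\top\beta_t$ for a control unit. Any given weighted average of the two effects, and in particular the overall average effect, is thus estimable at rate $n^{-1/2}+\Delta^{s+1}$.

Now suppose that $x^\top\beta_t\ge x^\top\beta_c$ on both supports, and that each index is stochastically larger among the treated than among the controls. Then $T_*$ and $T_{**}$ both lie stochastically between $T_c$ and $T_t$. By Theorems 1 and 3(b), the overall effect is root-$n$ estimable.

## 5 Discussion and Conclusion

When the link is shared, the design for learning it is the pooled index distribution of the two arms. For small effects the treated units supply nearly all the support that they need. When treatment reinforces selection, the two arms together supply all of it.

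The results have three limitations. First, we do not claim that the sparsity exponent $(s-1)/(2s-1)$ is sharp. Second, Step 1 is an exhaustive search, although the proofs apply to any fit in the parameter set that satisfies the prediction bound (10). Third, the interval of Theorem 1 has optimal order, but its constant is not explicit. The conclusions also rest on the link being shared, as Theorem 2(c) shows they must.

## Appendix A. Proofs

Throughout, $n$ is large. The conditions on $s$ and $\kappa$ allow us to fix $\nu$ with
$$\frac{s}{2(2s-1)}<\nu<\min\Big\{\frac{1-\kappa}2,\ \frac s{2s+1}\Big\}.$$
Put $r=n^{-\nu}$ and $\eta=r^{1-1/s}\log n$. Then
$$n^{-1/2}\le r\le\eta,\qquad \eta\, r\sqrt n\,\log n\to0,\qquad \sqrt k\,r\log n\to0. \tag{4}$$

### A.1 Preliminary lemmas

Call a linear form $X^\top b$, taken in one arm, *regular* if $\|b\|_2\le C$ and its variance is at least $c$. By Assumptions 2 and 3, the forms $T_c,T_t,T_*$ are regular.

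We use the following standard facts about log-concave laws.

- Marginals are log-concave.
- An isotropic log-concave density on $\mathbb R$ or $\mathbb R^2$ is at most $Ce^{-c\|x\|}$ (Kim and Samworth, 2016).
- On the line, $f\circ F^{-1}$ is concave, so the hazard rate is nondecreasing (Bobkov and Ledoux, 2019).

Consequently the density $f$ and distribution function $F$ of a regular form satisfy
$$c\min(F,1-F)\le f\le C. \tag{5}$$
In particular, $f\ge c$ within distance $c$ of the median.

**Lemma 1.** *Let $T$ be regular with median $z_0$. Let $\bar g_h(z)$ be the average of $|g|$ over the interval of length $h$ that starts at $z$ and points toward $z_0$. For $g\in\mathcal G$, $0<h\le c$ and $q\in\{1,2\}$,*
$$|g(z+hv)|\le C(1+|v|)^s\{\bar g_h(z)+h^s\},\qquad |g'(z)|\le C\{\bar g_h(z)/h+h^{s-1}\}, \tag{6}$$
$$\|\bar g_h(T)\|_q\le C\|g(T)\|_q. \tag{7}$$
*If $Z$ is a linear form in the same arm with $\|Z-T\|_2\le Cr$, then*
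$$\|g(Z)-g(T)\|_q\le C\eta\,\{\|g(T)\|_q+r\}. \tag{8}$$

*Proof.* The Taylor polynomial of degree $s-1$ of $v\mapsto g(z+hv)$ has error at most $|hv|^s$. Its $L_1$ norm on the relevant unit interval is thus at most $\bar g_h(z)+h^s$. Equivalence of norms on polynomials bounds its coefficients, which gives (6).

Each point $y$ of the averaging interval lies between $z$ and $z_0$, or within $h$ of $z_0$. By log-concavity and (5), $f(y)\ge\min\{f(z),c\}\ge cf(z)$. Jensen's inequality and Fubini's theorem give (7).

For (8), put $D=Z-T$, which has sub-Gaussian norm at most $Cr$. We have $|g(Z)-g(T)|\le|g'(T)||D|+D^2$. Splitting on the event $|D|\le r\log n$ bounds the left side of (8) by $r\log n\,\|g'(T)\|_q+Cr^2$. Now apply (6) and (7) with $h=r^{1/s}$. ∎

**Lemma 2.** *For $g\in\mathcal G$,*
$$|\mathbb Eg(T_*)|\le(1+\sqrt n\|g\|_f)\,\omega_n,\qquad \mathbb E|g(T_*)|\le C(1+\sqrt n\|g\|_f)\,\omega_n\log n. \tag{9}$$

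*Proof.* The first bound follows by rescaling $g$.

For the second, fix $t\in(0,1]$ and set $h=c_0t^{1/s}$ with $c_0$ small. Convolve the indicator of the $h$-neighborhood of $\{|g|>t\}$ with a fixed smooth probability kernel scaled to $[-h,h]$, and multiply by $t$. The result $\tilde g$ lies in $C\mathcal G$, takes values in $[0,t]$, and equals $t$ on $\{|g|>t\}$.

If $\tilde g(z)>0$, then $|g|>t$ somewhere within $2h$ of $z$. For small $c_0$, (6) then gives $t\le C\bar g_h(z)$, whichever way the averaging interval points. Thus $\tilde g\le C\bar g_h$, and (7) applied in each arm gives $\|\tilde g\|_f\le C\|g\|_f$. The first bound, applied to $\tilde g/C$, yields
$$t\,\mathbb P(|g(T_*)|>t)\le C(1+\sqrt n\|g\|_f)\,\omega_n .$$

Now integrate the tail probability. Use this bound on $[1/n,1]$, and its value at $t=1$ on $[1,\log n]$. The remaining ranges contribute at most $C/n$, since $|g(z)|\le1+|z|$. ∎

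**Lemma 3.** *Let $Z$ be regular and let $L$ be a linear form in the same arm. Let $E$ be an event with $\mathbb P(E)\ge c$, and let $\phi$ be measurable. Then some affine $A$ satisfies*
$$\|L-A(Z)\|_2\le C\,\mathbb E[\,|L-\phi(Z)|\,1_E].$$

*Proof.* Write $L=A(Z)+\sigma V$, with $V$ standardized and uncorrelated with $Z$. We may assume $\sigma>0$. The density of $(Z,V)$ is at most $Ce^{-c|z|}$, so $\mathbb P(|L-\phi(Z)|\le t)\le Ct/\sigma$. For $t$ a small multiple of $\sigma$, this is at most $\mathbb P(E)/2$. The expectation is therefore at least $c\sigma$. ∎

### A.2 The first-stage fit

Choose a subset of the parameter set that approximates each link within $n^{-s/(2s+1)}$ on $[-\log n,\log n]$, and each $\beta_w$ within $1/n$. The entropy of a $C^s$ ball on a unit interval at accuracy $\epsilon$ is $O(\epsilon^{-1/s})$. The net can therefore be chosen with log-cardinality at most $C(k+n^{1/(2s+1)})\log n$.

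Let $Z_c,Z_t,Z_*$ be the analogues of $T_c,T_t,T_*$ with fitted coefficients. Norms of random variables below are conditional on fold $A$.

**Lemma 4.** *With probability tending to one,*
$$\|\hat\psi(Z_w)-\psi(T_w)\|_2\le r,\qquad w\in\{c,t\}. \tag{10}$$
*On this event, $Z_c,Z_t,Z_*$ are regular. Moreover, the true model has an affine renormalization, with slope in $[c,C]$ and bounded intercept, under which:*

*(i) $\|\beta_w-\hat\beta_w\|_2\le Cr$, and $\beta_t-\hat\beta_t$ is orthogonal to $e_1$ and $\hat\beta_t$;*

*(ii) $g_0=\psi-\hat\psi$ lies in $C\mathcal G$, and $\|g_0\|_f\le Cr$;*

*(iii) on some interval $I\subset[-C,C]$ of length at least $c$, the function $\hat\psi'$ and the densities of $Z_c$ and $Z_t$ are at least $c$.*

*Proof.* **Prediction.** Fix a net element and an arm. Let $D$ be its regression error and $e=\|D\|_2$. The excess loss $\xi=D^2-2\varepsilon D$ has mean $e^2$ and bounded sub-exponential norm. Truncation gives $\mathbb E\xi^2\le C(e^2\log n+n^{-2})$, and then
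$$\mathbb E|\xi|^j\le C\,j!\,(C\log n)^{j-2}(e^2\log n+n^{-2}),\qquad j\ge2.$$
By Bernstein's inequality, for $x\ge1$ the sample mean of $\xi$ is within $e^2/2+Cx\log n/n$ of $e^2$ with probability at least $1-2\exp(-x)$. Take a union bound and compare the minimizer with the best net element. The squared prediction error is at most $C(k+n^{1/(2s+1)})\log^2n/n=o(r^2)$, which proves (10).

Assumption 3 gives $\operatorname{Var}\psi(T_w)\ge c$. Since $\hat\psi$ is Lipschitz, $Z_c$ and $Z_t$ are regular, and hence so is $Z_*$.

**Each index separately.** Define $\phi$ by clipping $\hat\psi$ to $[\psi(-1),\psi(1)]$ and applying the inverse of $\psi|_{[-1,1]}$. Then $\phi$ is nondecreasing, and
$$|T_w-\phi(Z_w)|\le M|\psi(T_w)-\hat\psi(Z_w)|\qquad\text{on }\{|T_w|\le1\}.$$
Lemma 3 gives affine maps $A_w$ with $\|T_w-A_w(Z_w)\|_2\le Cr$. By regularity, $A_w$ and $A_w^{-1}$ have bounded coefficients.

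The variable $A_w(Z_w)$ puts mass at least $c$ on each of $[-1,-\frac12]$ and $[\frac12,1]$. By log-concavity, its density is at least $c$ on $[-\frac12,\frac12]$.

**Alignment.** Call $y\in[-\frac12,\frac12]$ *good for $w$* if $|\phi(A_w^{-1}y)-y|\le C_1r$. For a large constant $C_1$, Markov's inequality shows that the remaining points have Lebesgue measure below $1/100$. So each of $[-0.4,-0.2]$ and $[0.2,0.4]$ contains a point $y$ that is good for $c$, with both $y\pm3C_1r$ good for $t$. At such a point,
$$\phi\big(A_t^{-1}(y-3C_1r)\big)<\phi(A_c^{-1}y)<\phi\big(A_t^{-1}(y+3C_1r)\big).$$
Since $\phi$ is nondecreasing, $A_t$ is increasing and $|A_c^{-1}y-A_t^{-1}y|\le Cr$. This holds at two separated points, so the coefficients of $A_c^{-1}$ and $A_t^{-1}$ differ by at most $Cr$. Hence $\|A_t^{-1}(T_w)-Z_w\|_2\le Cr$ in both arms.

Renormalize by $A_t^{-1}$. Assumption 2 then gives $\|\beta_w-\hat\beta_w\|_2\le Cr$. The non-intercept part of $\hat\beta_t$ has norm at least $c$. So a further common change $\beta_w\mapsto ae_1+b\beta_w$, with $(a,b)=(0,1)+O(r)$, achieves the orthogonality in (i). Part (ii) follows from (i), (10) and the Lipschitz bound on $\hat\psi$.

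For (iii), let $I$ be the middle half of the renormalized overlap interval. The density bounds follow from the log-concavity argument above. By (ii) and (6) with $h=\sqrt r$, we have $|g_0'|\le Cr^{1/4}$ on $I$. Thus $\hat\psi'\ge c$ there. ∎

In the proofs of Proposition 1 and Theorems 1 and 4, we condition on fold $A$, assume (10), and use this normalization. It changes $\omega_n$ by at most a constant factor, because it maps $\mathcal G$ into $C\mathcal G$ in both directions.

Let $\mathcal U$ be the symmetric convex set of triples $u=(g,d_c,d_t)$ with
$$g\in\mathcal G,\qquad \|d_w\|_1\le1/\log n,\qquad d_t\perp\{e_1,\hat\beta_t\}.$$
For $u\in\mathcal U$ define
$$u_w=g(Z_w)+\hat\psi'(Z_w)X^\top d_w,\qquad u_*=g(Z_*)+\hat\psi'(Z_*)X^\top d_c,\qquad |u|=\|u_c\|_1+\|u_t\|_1 .$$
Let $u_i$ be the value of $u_w$ at unit $i$ of arm $w$, and let $P_n$ denote the average over the relevant arm of fold $B$. By $\ell_1$–$\ell_\infty$ duality,
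$$B(\gamma)=\sup_{u\in\mathcal U}\Big\{P_nu_*-\sum_i\gamma_iu_i\Big\}. \tag{11}$$

### A.3 Proof of Proposition 1

Let $u=(g_0,\beta_c-\hat\beta_c,\beta_t-\hat\beta_t)$. The two vectors have at most $2k+1$ nonzero entries, so $u\in C\mathcal U$ by Lemma 4 and (4). For $j\in\{c,t,*\}$ write $\psi(T_j)-\hat\psi(Z_j)=u_j+R_j$. Taylor's theorem for $\hat\psi$ gives
$$|R_j|\le|g_0(T_j)-g_0(Z_j)|+C(T_j-Z_j)^2 .$$
By (8), (9) and (4),
$$\|R_w\|_2\le C\eta r=o(n^{-1/2}),\qquad \|R_*\|_1\le C\eta\,(r\sqrt n\,\omega_n\log n+r)=o(\omega_n).$$
Finally,
$$\hat\mu_c-\bar\mu_c-\gamma^\top\varepsilon=\Big(\sum_i\gamma_iu_i-P_nu_*\Big)+\sum_i\gamma_iR_i-P_nR_* .$$
The first term is at most $CB(\gamma)$ in absolute value, by (11). Markov's inequality gives $\sum_iR_i^2=o_p(1)$ and $P_n|R_*|=o_p(\omega_n)$. The Cauchy–Schwarz inequality completes the proof. ∎

### A.4 Proof of Theorem 1

**Lemma 5.** *For $u\in\mathcal U$, we have $\|d_c\|_2+\|d_t\|_2\le C|u|$.*

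*Proof.* Put $\phi=-g/\hat\psi'$ on $I$. Then $\mathbb E[\,|X^\top d_w-\phi(Z_w)|\,1_I(Z_w)]\le C|u|$. Lemma 3 gives affine maps $A_w$ with
$$\|X^\top d_w-A_w(Z_w)\|_2\le C|u| .$$
By Lemma 4(iii), $\int_I|A_w-\phi|\le C|u|$ in both arms. The function $\phi$ is common to the arms, so the coefficients of $A_c-A_t$ are at most $C|u|$.

Write $A_t(z)=a+bz$. Assumption 2 gives $\|d_t-ae_1-b\hat\beta_t\|_2\le C|u|$. By orthogonality and the regularity of $Z_t$, it follows that $\|d_t\|_2+|a|+|b|\le C|u|$. The same bound then holds for the coefficients of $A_c$, and so for $\|d_c\|_2$. ∎

**Lemma 6.** *Uniformly over $u\in\mathcal U$ and $w\in\{c,t\}$:*

*(i) $P_nu_*-\mathbb Eu_*$ and $P_n|u_w|-\mathbb E|u_w|$ are $O_p(n^{-1/2})$. They are $o_p(n^{-1/2})$ on the subset where $\|g(Z_j)\|_1\le Cn^{-1/4}$ for all $j\in\{c,t,*\}$.*

*(ii) $\{P_n(X^\top d_w)^2\}^{1/2}\le C\|d_w\|_2+O_p(n^{-1/2})$.*

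*(iii) $\mathbb Eg(Z_w)^2\le8P_ng(Z_w)^2+O_p(1/n)$.*

*Proof.* (i) By symmetrization and contraction, it suffices to bound the Rademacher averages of the two parts of $u_j$. The linear part contributes $C\sqrt{\log p/n}/\log n=o(n^{-1/2})$.

Let $Z_j$ have distribution function $F$ and median $z_0$. Writing $g(z)=g(z_0)+\int_{z_0}^zg'$ bounds the contribution of the other part by
$$n^{-1/2}\Big\{\sup_g|g(z_0)|+\int\sup_g|g'(y)|\,\sqrt{\min\{F(y),1-F(y)\}}\,dy\Big\}.$$
By (5), the expression in braces is at most $C$, and the region where $\min(F,1-F)<\epsilon$ contributes at most $C\sqrt\epsilon$. Off that region the density is at least $c\epsilon$. On the stated subset, (6) with $h=n^{-1/10}$ shows that $g$ and $g'$ tend to zero uniformly there. Letting $\epsilon\to0$ proves the second claim.

(ii) We use the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1). For a matrix $Q$ with $n$ independent isotropic rows of bounded sub-Gaussian norm, and $G$ standard normal, it states that
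$$\mathbb E\sup_{x\in S}\big|\|Qx\|_2-\sqrt n\|x\|_2\big|\le C\,\mathbb E\sup_{x\in S}|G^\top x| .$$
Apply it to the whitened covariates, with $S$ the corresponding image of the $\ell_1$ ball. The right side is at most $C\sqrt{\log p}/\log n\le C$.

(iii) Let $F$ be the distribution function of $Z_w$. Fix a large $\Lambda$, and put $J=\lfloor(n/\Lambda)^{2/3}\rfloor$ and $x_j=\frac12(j/J)^{3/2}$. The cells $S_j=\{x_{j-1}<F\le x_j\}$, $1\le j\le J$, cover the lower half of the distribution and have masses $\pi_j\asymp\Lambda\sqrt j/n$. By Chernoff's bound, every cell has empirical mass at least $\pi_j/2$, except with probability $\sum_je^{-c\Lambda\sqrt j}$.

By (5), $S_j$ has length at most $C/j$ for $j\ge2$. Since $g$ is 1-Lipschitz,
$$\mathbb E[g^21_{S_j}]\le2\pi_j\inf_{S_j}g^2+C\pi_jj^{-2}\le4P_n[g^21_{S_j}]+C\Lambda j^{-3/2}/n .$$
On $S_1$, (5) gives $|g(z)|\le\inf_{S_2}|g|+C\log\{x_2/F(z)\}$. Therefore $\mathbb E[g^21_{S_1}]\le4P_n[g^21_{S_2}]+C\Lambda/n$.

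Sum over $j$, and treat the upper half in the same way. The failure probability tends to zero as $\Lambda\to\infty$. ∎

**Duality.** The vectors $(P_nu_*,(u_i)_i)$, $u\in\mathcal U$, form a bounded symmetric convex set in finite dimension. The infimum of $\|\gamma\|_2-\sum_i\gamma_iu_i$ over $\gamma$ is zero if $\sum_iu_i^2\le1$, and $-\infty$ otherwise. So (11) and the minimax theorem give
$$\hat\omega=\sup\Big\{P_nu_*:\ u\in\mathcal U,\ \sum_iu_i^2\le1\Big\}. \tag{12}$$

**Upper bound on $\hat\omega$.** Uniformly over the feasible $u$ in (12), each of the following is $O_p(n^{-1/2})$, in turn:

1. $|u|$, by Lemma 6(i);
2. $\|d_w\|_2$, by Lemma 5;
3. $\{P_ng(Z_w)^2\}^{1/2}$, by Lemma 6(ii);
4. $\|g(Z_w)\|_2$, by Lemma 6(iii);
5. $\|g\|_f$, by (8) with the roles of $Z$ and $T$ exchanged.

Then (9) gives $\mathbb Eg(T_*)=O_p(\omega_n)$. By (8), (9) and (4),
$$\|g(Z_*)-g(T_*)\|_1\le C\eta\{O_p(\omega_n\log n)+r\}=o_p(\omega_n). \tag{13}$$
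Lemma 6(i) now gives $P_nu_*=O_p(\omega_n)$. Hence $\hat\omega=O_p(\omega_n)$.

**Lower bound on $\hat\omega$.** Constant functions in (12) give $\hat\omega\ge(2n)^{-1/2}$. Take $g$ feasible in (1) with $\mathbb Eg(T_*)\ge\omega_n/2$, and let $u=(g,0,0)$. By (8), $\sum_iu_i^2=O_p(1)$. By (13) and Lemma 6(i), $P_nu_*\ge\omega_n/3-O_p(n^{-1/2})$. Rescaling $u$ to be feasible in (12) gives $\omega_n=O_p(\hat\omega)$.

**Conclusion.** The weights depend only on fold $A$ and the covariates of fold $B$. Hence $\gamma^\top\varepsilon=O_p(\|\gamma\|_2)=O_p(\hat\omega)$. Proposition 1 gives the rate for $\hat\mu_c$. The rate for $\hat\tau$ follows because $\bar Y_t-\mathbb E\psi(T_t)=O_p(n^{-1/2})$. ∎

### A.5 Proof of Theorem 2

Take $g$ feasible in (1) with $\mathbb Eg(T_*)\ge\omega_n/2$. The links $\psi_\pm(z)=z\pm g(z)/10$ are admissible, and their values of $\mu_c$ differ by at least $\omega_n/10$.

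Let $P_\pm$ be the corresponding laws of the data, and let $P_0$ be the law under the identity link. Then
$$\mathrm{KL}(P_0,P_\pm)=n\|g\|_f^2/100\le1/100 .$$
By Pinsker's inequality, each $P_\pm$ is within $0.075$ of $P_0$ in total variation. Le Cam's two-point bound gives (a).

Under $P_0$, an interval as in (b) contains both values of $\mu_c$ with probability at least $1-2\alpha-0.15$. This gives (b).

For (c), perturb only the control link. The divergence then involves only $\int g^2f_c$. A procedure that ignores the treated outcomes has the same distribution whether or not the treated link is perturbed too. ∎

### A.6 Proof of Theorem 3

**Part (a).** Since $\omega_n\le C$ and the case $\Delta=0$ is immediate, assume $0<\Delta\le c$. In the treated arm write
$$T_*=T_t+\Delta(a_0+a_1T_t+a_2V),\qquad |a_j|\le C,$$
where $V$ is a standardized linear form uncorrelated with $T_t$. If $a_2=0$, take $V$ to be an independent standard normal. Let $\varphi$ and $\varphi_*$ be the densities of $(T_t,V)$ and $(T_*,V)$, and put $N(z,v)=1+|z|+|v|$. We claim that
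$$\iint N^s\,|\varphi_*-\varphi|\le C\Delta. \tag{14}$$

Indeed, $\varphi_*(z,v)=(1+\Delta a_1)^{-1}\varphi(z',v)$ for a point $z'$ with $|z'-z|\le C\Delta N(z,v)$. So $|\varphi_*-\varphi|$ is at most $C\Delta\varphi_*$ plus the variation of $\varphi(\cdot,v)$ between $z$ and $z'$. On that segment $N$ changes by at most a constant factor. By Fubini's theorem, the left side of (14) is at most
$$C\Delta+C\Delta\iint N(y,v)^{s+1}\,|d_y\varphi(y,v)|\,dv .$$
Each $\varphi(\cdot,v)$ is unimodal, so its variation on a unit interval is at most twice its supremum there. The bound $\varphi\le Ce^{-cN}$ then proves (14).

Let $g\in\mathcal G$. By (6) with $h=\Delta$,
$$|g(T_*)|\le C_1N(T_*,V)^s\{\bar g_\Delta(T_t)+\Delta^s\}.$$
Put $H(z,v)=\min\{|g(z)|,\ C_1\Delta^sN(z,v)^s\}$. Then
$$|g(T_*)|\le H(T_*,V)+C_1N(T_*,V)^s\,\bar g_\Delta(T_t).$$
The last term has mean at most $C\|g\|_f$, by the Cauchy–Schwarz inequality and (7). By (14),
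$$\mathbb EH(T_*,V)\le\mathbb EH(T_t,V)+C\Delta^{s+1}\le\|g\|_f+C\Delta^{s+1}.$$
This proves the upper bound.

For sharpness, let $X_2$ be uniform on $[-1,1]$ among controls and on $[-2,2]$ among the treated. Let the other covariates be independent standard normals. Take the indices $X_2$ and $X_2-\delta$. For $\delta>0$, a smooth bump of height $c\delta^s$ supported in $(2-\delta,2)$ lies in $\mathcal G$. It has $\|g\|_f=0$ and $\mathbb Eg(T_*)\ge c\delta^{s+1}$. Also $\omega_n\ge(2n)^{-1/2}$. The minimax statement follows from Theorems 1 and 2.

**Part (b).** Suppose $T_c\preceq T_*\preceq T_t$. The other ordering is symmetric. Write $\bar F=1-F$, and fix $z\ge0$ with $\bar F_t(z)>0$. Beyond such points, $f_*$ vanishes almost everywhere.

Let $\lambda=f_t(z)/\bar F_t(z)$. The hazard rate is nondecreasing, so $\lambda\ge f_t(0)\ge1/M$ and $\bar F_t(z-1/\lambda)\le e\bar F_t(z)$. Therefore
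$$f_t(z)\ge\frac\lambda e\,\bar F_t(z-1/\lambda)\ge\frac\lambda e\,\bar F_*(z-1/\lambda).$$

If $z-1/\lambda$ is at most the median of $T_*$, the right side is at least $1/(2eM)\ge cf_*(z)$. Otherwise $f_*\ge cf_*(z)$ throughout $[z-1/\lambda,z]$, by log-concavity and (5), and again $f_t(z)\ge cf_*(z)$.

The reflected argument gives $f_c\ge cf_*$ on $z\le0$. So $\chi\le C$, and the bound in part (c) gives the rate.

**Part (c).** The Cauchy–Schwarz inequality gives $n\omega_n^2\le\chi$. Now let the densities be fixed, and suppose $\ell=\liminf\sqrt n\,\omega_n<\infty$.

Every small multiple of a smooth compactly supported $g$ lies in $\mathcal G$. Hence $|\int gf_*|\le\ell\|g\|_f$ for all such $g$. By the Riesz representation theorem, $f_*=a\,(f_c+f_t)$ for a function $a$ with $\|a\|_f\le\ell$. Thus $\chi\le\ell^2$. The last assertion follows from Theorems 1 and 2. ∎

### A.7 Proof of Theorem 4

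We first show that, uniformly over $g\in\mathcal G$,
$$\|g(T_*)\|_1\le C\{\|g(T_c)\|_1+\|g(T_t)\|_1\}+o(n^{-1/2}). \tag{15}$$
Under the ordering, this follows from Theorem 3(b). It is also immediate if $\Delta=0$.

Otherwise put $h=\Delta\log n$. The event $|T_*-T_t|>h$ has probability at most $2e^{-c\log^2n}$ and contributes $o(n^{-1/2})$. Outside it, (6) gives
$$|g(T_*)|\le\min\{|g(T_*)|,Ch^s\}+C\bar g_h(T_t).$$
By (14) and (7), the right side has mean at most $C\|g(T_t)\|_1+C\Delta h^s$. This proves (15).

For $u\in\mathcal U$, Lemma 5 gives $\|g(Z_w)\|_1\le C|u|$. Apply (8), then (15), then (8) again. This gives a constant $K_1$ with
$$\|g(Z_*)\|_1+\|u_*\|_1\le K_1|u|+o(n^{-1/2}). \tag{16}$$
Take $K\ge K_1+1$. By (11) and the minimax theorem,
$$\min_{\|\gamma\|_\infty\le K/n}B(\gamma)=\sup_{u\in\mathcal U}\big\{P_nu_*-K P_n|u_c|-KP_n|u_t|\big\}.$$
By (16), the expression in braces has mean at most $-|u|+o(n^{-1/2})$. By the first claim of Lemma 6(i), with probability tending to one it is negative for all $u$ with $|u|>n^{-1/4}$. By the second claim and (16), it is at most $o_p(n^{-1/2})$ uniformly over the remaining $u$. Hence $B(\gamma)=o_p(n^{-1/2})$.

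Here $\omega_n\le Cn^{-1/2}$ and $\|\gamma\|_2\le K\sqrt{2/n}$. Proposition 1 therefore gives
$$\hat\mu_c-\bar\mu_c=\gamma^\top\varepsilon+o_p(n^{-1/2}).$$
Taking $g=1$ in $B_0$ shows that $\sum_i\gamma_i\to1$ in probability. So $s_n^2\asymp1/n$ with probability tending to one. Since $\|\gamma\|_\infty\le K/n$, Lyapunov's theorem applies conditionally on fold $A$ and the covariates.

Finally, let $\hat\varepsilon_i=Y_i-\hat\psi(Z_i)$. Chebyshev's inequality and (10) give
$$\sum_i\gamma_i^2(\varepsilon_i^2-\sigma_i^2)=O_p(n^{-3/2}),\qquad \sum_i\gamma_i^2(\hat\varepsilon_i-\varepsilon_i)^2=O_p(r^2/n).$$
These bounds prove that the variance estimate is consistent. ∎
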